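\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\def\endpf{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Topological classification of observable linear systems\\ by the sign of a scalar output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li and Zhang proved that two completely observable linear systems are linearly equivalent if some topological conjugacy preserves their output. For a scalar output, we study how much of this hypothesis can be removed. In dimension $n\ge4$ it suffices to preserve the position of the output relative to two thresholds. One threshold does not suffice, and two do not suffice when $n=2$ or $3$. For conjugacies that preserve only the sign of the output, we give the complete classification in every dimension. Rigidity fails in exactly three ways. The spectrum of a sink or source may be translated within its half-plane. The real spectrum of a sink or source may be moved within its half-line, keeping the ordered multiplicities. A real, simple, equally spaced spectrum may be dilated.
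\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} Primary 93B17; Secondary 93B10, 37C15, 34C10.

\section{Introduction and main results}

We consider linear systems with a scalar observation,
\begin{equation}\label{sys}
\dot x(t)=Ax(t),\qquad w(t)=Cx(t),
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{1\times n}$. We write $(A,C)$ for \eqref{sys}. The system is completely observable if $C,CA,\dots,CA^{n-1}$ are linearly independent. Two systems are linearly equivalent if they differ by a linear change of the state.

Linear flows were classified topologically by Kuiper \cite{Ku} and Ladis \cite{La}; see also \cite{BW}. Li and Zhang \cite{LZ} required in addition that the conjugacy leave the output unchanged. They showed that for completely observable systems this forces linear equivalence \cite[Theorem 1.1]{LZ}. Their proof differentiates the identity between the two outputs, so it uses their exact values. We ask what remains if the sensor only compares the output with some thresholds. Sign sensors were studied by Koplon and Sontag \cite{KS}, who treated observability and realization for systems with inputs. The recovery of a signal from its zero crossings was studied by Logan \cite{Lo}.

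\begin{definition}\label{def}
Let $\Theta\subset\R$. Systems $(A_1,C_1)$ and $(A_2,C_2)$ on $\R^n$ are $\Theta$-equivalent if there is a homeomorphism $H$ of $\R^n$ such that
\[
H(e^{tA_1}x)=e^{tA_2}H(x),\qquad \sgn(C_2H(x)-\theta)=\sgn(C_1x-\theta)
\]
for all $x\in\R^n$, $t\in\R$ and $\theta\in\Theta$. Here $\sgn0=0$. For $\Theta=\{0\}$ we call them sign equivalent.
\end{definition}

The equivalence of \cite{LZ} is the case $\Theta=\R$.

We call a real polynomial \emph{stable} (\emph{antistable}) if all its roots have negative (positive) real part. The \emph{pattern} of a real-rooted polynomial is the list of multiplicities of its distinct roots, taken from left to right. The main theorem lists all the ways in which the theorem of Li and Zhang fails for a sign sensor.

\begin{theorem}\label{main}
Let $(A_1,C_1)$ and $(A_2,C_2)$ be completely observable systems on $\R^n$ with scalar outputs and characteristic polynomials $P$ and $Q$. They are sign equivalent if and only if $P=Q$ (that is, they are linearly equivalent) or one of the following holds:
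\begin{enumerate}
\item[(a)] $P$ and $Q$ are both stable or both antistable, and $Q(s)=P(s-c)$ for some $c\in\R$;
\item[(b)] $P$ and $Q$ are both stable or both antistable, and they are real-rooted with the same pattern;
\item[(c)] the roots of $P$ are real, simple and equally spaced, and $Q(s)=\kappa^nP(s/\kappa)$ for some $\kappa>0$.
\end{enumerate}
\end{theorem}

\begin{example}
The completely observable systems with spectra $\{-3,-2,-1\}$ and $\{-100,-\pi,-1\}$ are sign equivalent. So are those with spectra $\{-1,1,3\}$ and $\{-2,2,6\}$. Those with spectra $\{-1,1,2\}$ and $\{-2,2,4\}$ are not. In dimension $n$, the completely observable systems with real negative spectrum form exactly $2^{n-1}$ classes.
\end{example}

The classification extends to the scalar-output systems covered by \cite[Corollary 1.2]{LZ}. The \emph{inertia} of a matrix or polynomial is the triple of numbers of its eigenvalues or roots with zero, positive and negative real part.

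\begin{corollary}\label{cor}
Let $(A_i,C_i)$, $i=1,2$, be systems on $\R^n$ with scalar outputs, $C_i\ne0$, and unobservable subspaces $N_i$. Assume that $A_i|_{N_i}$ has no eigenvalue on the imaginary axis. Then the systems are sign equivalent if and only if $A_1|_{N_1}$ and $A_2|_{N_2}$ have the same inertia and the observable quotient systems on $\R^n/N_i$ are sign equivalent.
\end{corollary}

From dimension four on, a second threshold removes all exceptions.

\begin{theorem}\label{two}
Consider completely observable systems on $\R^n$ with scalar outputs.
\begin{enumerate}
\item[1)] If $n\ge4$ and $\Theta$ has at least two points, then $\Theta$-equivalent systems are linearly equivalent.
\item[2)] If $\Theta$ has one point and $n\ge2$, or $\Theta$ has two points and $n\in\{2,3\}$, then there are $\Theta$-equivalent systems that are not linearly equivalent.
\end{enumerate}
\end{theorem}

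For non-real spectra, Theorem \ref{main} rests on a statement that involves neither continuity nor signs. Let $D=d/dt$, and let $\mathcal Z_P$ be the family of the sets $\{t\in\R:w(t)=0\}$, where $w$ runs over the real solutions of $P(D)w=0$.

\begin{proposition}\label{zeros}
Let $P$ and $Q$ be monic real polynomials of degree $n$. Then $\mathcal Z_P=\mathcal Z_Q$ if and only if both are real-rooted or $Q(s)=P(s-c)$ for some $c\in\R$.
\end{proposition}

\begin{remark}\rm
The closest precedent for (b) is Shapiro's theorem that closed convex curves in a real projective space have homeomorphic discriminants \cite{Sh}. Proposition \ref{flex} is an analogue on the whole line, where zeros can escape to infinity and the pattern becomes an invariant. Its proof uses sums of solutions with the maximal number of zeros, in the spirit of Karlin's representation theorem \cite{KaS}. Proposition \ref{zeros} adapts two classical ideas: general position of hyperplane sections of a curve, and rigidity of linear webs (see \cite{PP}). The use of passage times near a saddle as an obstruction to conjugacy is due to Palis \cite{Pa}.
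\end{remark}

Section 2 restates the problem for scalar ODEs. Section 3 proves Proposition \ref{zeros}. Section 4 proves Theorem \ref{main} and Corollary \ref{cor}. Section 5 proves Theorem \ref{two} and lists the canonical forms in dimension three.

\section{Sign equivalence for scalar ODEs}

\subsection{Definitions and standard facts}

For a monic real polynomial $P$ of degree $n$, let $E_P$ be the space of real solutions of $P(D)w=0$ on $\R$. Put
\[
S_tw=w(\cdot+t),\qquad \|w\|=\int_0^1|w(t)|\,dt .
\]
Convergence in $E_P$ implies locally uniform convergence of all derivatives.

If $(A,C)$ is completely observable with characteristic polynomial $P$, then $x\mapsto(t\mapsto Ce^{tA}x)$ is a linear isomorphism onto $E_P$. It turns $e^{tA}$ into $S_t$ and $C$ into evaluation at $0$. Thus linear equivalence means $P=Q$. A $\Theta$-equivalence is a homeomorphism $H:E_P\to E_Q$ that commutes with all $S_t$ and satisfies $\sgn(H(w)-\theta)=\sgn(w-\theta)$ on $\R$ for $\theta\in\Theta$.

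We say that $P$ is \emph{disconjugate} on an open interval $I$ if every nonzero $w\in E_P$ has at most $n-1$ zeros in $I$, counted with multiplicity. The next lemma is classical; see \cite{Co}.

\begin{lemma}\label{disc}
1) $P$ is disconjugate on every sufficiently short interval. If $P$ is real-rooted, it is disconjugate on $\R$.

2) Let $P$ be disconjugate on $I$. Then any $k\le n$ Hermite interpolation conditions at points of $I$ are linearly independent on $E_P$. For a basis $(u_i)$ of $E_P$, the function $\det(u_i(t_j))/\prod_{i<j}(t_j-t_i)$ extends to an analytic function without zeros on $I^n$.
\end{lemma}

We also use two facts from \cite{Ku,La}. Topologically conjugate linear flows have the same inertia. Conversely, linear flows with the same inertia and no eigenvalue on the imaginary axis are topologically conjugate.

\subsection{Sign-preserving transformations}

A map $F:E_P\to E_Q$ is \emph{sign-preserving} if $\sgn F(w)=\sgn w$ on $\R$ for all $w$. It is a \emph{sign map} if it is also continuous and commutes with all $S_t$. For $w\neq0$ put $\Phi_w(t)=\log\|S_tw\|$.

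\begin{lemma}\label{level}
Let $F$ be a sign map and $w\ne0$. Suppose that $F(\varepsilon w)=\rho(\varepsilon)z$ with $\rho(\varepsilon)>0$ for all $\varepsilon>0$. Put $\Psi(L)=-\log\rho(e^{-L})$. Then $\Phi_z(t)-\Psi(\Phi_w(t))$ is bounded on $\R$.
\end{lemma}

\pf The image of the unit sphere under $F$ is compact and avoids $0$. For $\varepsilon=e^{-\Phi_w(t)}$, the vector $S_t(\varepsilon w)$ lies on the unit sphere, and its image is $\rho(\varepsilon)S_tz$. \endpf

\begin{lemma}\label{sink}
Let $P$ and $Q$ be both stable or both antistable. If there is a sign-preserving homeomorphism $h:E_P\to E_Q$ with $h(cw)=ch(w)$ for $c>0$, then there is a sign equivalence $E_P\to E_Q$.
\end{lemma}

\pf By time reversal we may assume stability. Then $V(w)=\int_0^\infty|w|$ is a norm on each space. Let $\Sigma_P,\Sigma_Q$ be its unit spheres. For $u\in\Sigma_P$, the function $V(S_tu)$ is strictly decreasing. It tends to $\infty$ as $t\to-\infty$ and to $0$ as $t\to+\infty$, uniformly in $u$. Hence $(t,u)\mapsto S_tu$ is a homeomorphism of $\R\times\Sigma_P$ onto $E_P\setminus\{0\}$, and likewise for $Q$. Since $u\mapsto h(u)/V(h(u))$ is a sign-preserving homeomorphism $\Sigma_P\to\Sigma_Q$, the required map is
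\[
H(S_tu)=S_t\frac{h(u)}{V(h(u))},\qquad H(0)=0 .
\]
\endpf

\section{Equations with the same zero sets}

We first prove the form of web rigidity that we need.

\begin{lemma}\label{web}
Let $G$ be a smooth local diffeomorphism between open subsets of $\R^m$, $m\ge2$. Suppose that through each point pass $m+2$ hyperplanes, any $m$ of which have independent normals, and each of which is mapped near that point into a hyperplane. Then $G$ is locally projective.
\end{lemma}

\pf Fix a point and put $B(v)=(DG)^{-1}D^2G(v,v)$. In suitable linear coordinates the normals are
\[
\ell_j=v_j\ \ (j\le m),\qquad \ell_{m+1}=\sum v_j,\qquad \ell_{m+2}=\sum c_jv_j,
\]
with the $c_j$ nonzero and distinct. By hypothesis $\ell_j(B(v))$ vanishes on $\ker\ell_j$, so it equals $\ell_j(v)\psi_j(v)$ for a linear form $\psi_j$.

Subtract $\psi_{m+1}(v)v$ from $B(v)$, so that $\psi_{m+1}=0$. Then $B_j(v)=v_j\sum_ka_{jk}v_k$ and $\sum_jB_j=0$. Hence $(a_{jk})$ is skew-symmetric and
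\[
\ell_{m+2}(v)\psi_{m+2}(v)=\sum_{j<k}(c_j-c_k)a_{jk}v_jv_k .
\]
The coefficients of the squares $v_j^2$ give $\psi_{m+2}=0$, and then all $a_{jk}$ vanish.

Thus $D^2G(v,v)$ is always parallel to $DG\,v$, and $G$ maps segments into lines. By the local fundamental theorem of projective geometry, such a local diffeomorphism is locally projective. \endpf

\noindent\emph{Proof of Proposition \ref{zeros}.}

\emph{Sufficiency.} If $Q(s)=P(s-c)$, then $E_Q=e^{ct}E_P$. If $P$ is real-rooted, then $\mathcal Z_P$ consists of $\R$ and all sets with at most $n-1$ points. Indeed, by Lemma \ref{disc}, a set of $m<n$ points is the zero set of a solution belonging to a factor of $P$ of degree $m+1$.

\smallskip
\emph{Necessity.} Let $\mathcal Z_P=\mathcal Z_Q$, and suppose that $P$, say, has a non-real root. Let $\gamma(t)=\gamma_P(t)\in E_P^*$ be evaluation at $t$. The functionals $\gamma(t_1),\dots,\gamma(t_k)$ are independent exactly when, for each $j$, some zero set omits $t_j$ and contains the other $t_i$. So they are independent for $P$ if and only if they are independent for $Q$.

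In particular, the set
\[
\Gamma=\{\tau:\gamma(\tau)\in\R\gamma(0)\}=\{\tau:S_\tau\text{ is a scalar operator}\}
\]
is the same for $P$ and $Q$. It is a subgroup of $\R$, and it is discrete by Lemma \ref{disc}. The functionals $\gamma(s)$ and $\gamma(t)$ are parallel if and only if $s-t\in\Gamma$.

\smallskip
\emph{Step 1. Periodic equations.} Suppose that $\Gamma=\tau\mathbb Z$ with $\tau>0$. Then the roots of $P$ are simple and have the form $\sigma+i\pi m/\tau$, $m\in M$. Here $\sigma$ is real, and $M=-M$ is a set of $n$ integers of equal parity. Let $q=\max M$, so that $q\geq n-1$.

For $w\in E_P$, the function $e^{-\sigma t+i\pi qt/\tau}w(t)$ is a polynomial of degree at most $q$ in $e^{2\pi it/\tau}$. So a nonzero solution has at most $q$ zeros in $[0,\tau)$, and $e^{\sigma t}\sin(\pi qt/\tau)$ has exactly $q$. Hence $q$ is the same for $P$ and $Q$.

If $q=n-1$, then $M=\{-q,-q+2,\dots,q\}$. If $q=n$, then $M$ omits one element of this set, and by symmetry that element is $0$. In both cases $M$ is determined, so $Q(s)=P(s-c)$. This covers $n=2$, where $\Gamma\ne\{0\}$ and $q=1$.

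It remains to treat the cases $q\ge n+1$ and $\Gamma=\{0\}$. In both, $n\ge3$, and some solution $e^{\sigma t}\sin\omega t$ has $n+1$ simple zeros that are distinct modulo $\Gamma$. On a small ball $U\subset E_P$ around it, these zeros continue to analytic functions $t_1(w),\dots,t_{n+1}(w)$. They remain simple and distinct modulo $\Gamma$, and
\begin{equation}\label{dt}
dt_j=-\gamma(t_j)/w'(t_j).
\end{equation}

\emph{Step 2. General position.} We claim that on a nonempty open subset of $U$, any $n-1$ of the functionals $\gamma(t_j(w))$ are independent.

Otherwise, by analyticity, some $k\le n-1$ of them are dependent throughout $U$. Take $k$ minimal and number them $1,\dots,k$. Then $k\ge3$. On a smaller open set any $k-1$ of them are independent, and
\[
\gamma(t_k)=\sum_{j<k}c_j\gamma(t_j),\quad c_j\ne0,\qquad
dt_k=\sum_{j<k}c_j\frac{w'(t_j)}{w'(t_k)}\,dt_j .
\]
The map $w\mapsto(t_1,\dots,t_{k-1})$ is a submersion, so locally $t_k=f(t_1,\dots,t_{k-1})$. The $c_j$ then depend only on $t_1,\dots,t_{k-1}$, and so does
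\[
r=\frac{w'(t_1)}{w'(t_2)}=\frac{c_2\,\partial_1f}{c_1\,\partial_2f}.
\]
For fixed $t_1,\dots,t_{k-1}$, the functional $\gamma'(t_1)-r\gamma'(t_2)$ therefore vanishes on a nonempty open part of $\bigcap_{j<k}\ker\gamma(t_j)$, and hence on all of it.

So $\gamma(t_1),\dots,\gamma(t_{k-1}),\gamma'(t_1),\gamma'(t_2)$ are dependent on an open subset of $\R^{k-1}$. By analyticity they are dependent everywhere. Since $k+1\le n$, this contradicts Lemma \ref{disc} at distinct points of a short interval. The claim follows, and we shrink $U$ accordingly.

\smallskip
\emph{Step 3. A projective map.} Write $\mathbf t=(t_1,\dots,t_{n-1})$. By \eqref{dt}, $[w]\mapsto\mathbf t$ is a local diffeomorphism on the image of $U$ in the projective space of $E_P$. For a basis $(v_i)$ of $E_Q$, let $z_{\mathbf t}(t)$ be the determinant of the values of the $v_i$ at $t_1,\dots,t_{n-1},t$.

By Lemma \ref{disc}, none of the analytic functions $z_{\mathbf t}'(t_j)$, $j\le n-1$, vanishes identically on $\R^{n-1}$. Shrink $U$ so that none of them vanishes. Then $\mathbf t\mapsto[z_{\mathbf t}]$ is a local diffeomorphism, because the simple zeros give a smooth left inverse.

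The functionals $\gamma_Q(t_1),\dots,\gamma_Q(t_{n-1})$ are independent. So an element of $E_Q$ with the same zero set as $w$ is a nonzero multiple of $z_{\mathbf t}$. Hence $G:[w]\mapsto[z_{\mathbf t}]$ preserves zero sets. For each fixed $t$ it sends the points of $\ker\gamma_P(t)$ in its domain into $\ker\gamma_Q(t)$. By Step 2 and Lemma \ref{web} with $m=n-1$, the map $G$ is locally induced by a linear isomorphism $T:E_P\to E_Q$.

For $t$ in an open interval of values of $t_1$, we obtain $T\ker\gamma_P(t)=\ker\gamma_Q(t)$. On this interval $(Tu)(t)=\eta(t)u(t)$ for all $u\in E_P$, with $\eta$ analytic and nowhere zero. The Wronskians of corresponding bases differ by the factor $\eta^n$, and by Liouville's formula both are nonzero multiples of real exponentials. Thus $\eta(t)=\eta_0e^{ct}$. By analyticity $E_Q=e^{ct}E_P$, that is, $Q(s)=P(s-c)$. \endpf

\section{Sign equivalence}

We construct the equivalences (b) and (c), and then show that the list in Theorem \ref{main} is complete.

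\subsection{Decomposition of solutions for a real spectrum}

Let $P$ have real roots $\lambda_1\le\dots\le\lambda_n$. Let $E[k,l]=E_P[k,l]$ be the solution space of $\prod_{i=k}^l(D-\lambda_i)$, with $E[k,k-1]=\{0\}$. Let $a+1$ and $b+1$ be the multiplicities of $\lambda_k$ and $\lambda_l$ in the list $\lambda_k,\dots,\lambda_l$. Then the limits
\begin{equation}\label{growth}
\lim_{t\to-\infty}|t|^{-a}e^{-\lambda_kt}w(t),\qquad
\lim_{t\to+\infty}t^{-b}e^{-\lambda_lt}w(t)
\end{equation}
are linear functionals on $E[k,l]$, with kernels $E[k+1,l]$ and $E[k,l-1]$ respectively. For $w\ne0$, let $l(w)$ be the least $l$ with $w\in E[1,l]$, and let $d(w)$ be the multiset of real zeros of $w$.

A \emph{label} is a pair $(l,d)$, where $1\le l\le n$ and $d$ is a multiset of real numbers of size $|d|<l$. A function $g$ is \emph{extremal with label $(l,d)$} if
\[
g\in E[l-|d|,l],\qquad d(g)=d,\qquad\|g\|=1 .
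\]
By Lemma \ref{disc}, each label has exactly two extremals $\pm g$. Also, $g$ has too many zeros to solve the equation of a proper factor, so its minimal annihilating polynomial is $\prod_{i=l-|d|}^l(s-\lambda_i)$.

When there are multiple roots, an extremal may have several labels.

\begin{lemma}\label{relabel}
If $g$ has label $(l,d)$ and $l(g)\le l'\le l$, then $g$ also has label $(l',d)$.
\end{lemma}

\pf Let $l'<l$ and $k=l-|d|$. The polynomial $\prod_{i=k}^l(s-\lambda_i)$ divides $\prod_{i\le l'}(s-\lambda_i)$. Counting the factors $s-\lambda_l$ shows that this is impossible if $\lambda_k<\lambda_l$. So the first polynomial is $(s-\lambda_l)^{|d|+1}$, and the last $|d|+1$ roots of the second equal $\lambda_l$. Hence $E[l'-|d|,l']=E[k,l]$. \endpf

\begin{lemma}\label{limit}
Let $g_\nu\to g$, where $g_\nu$ is extremal with label $(l,d_\nu)$ and $|d_\nu|$ is constant. Suppose that $p$ points of $d_\nu$ tend to $-\infty$, that $q$ points tend to $+\infty$, and that the others converge to a multiset $d$ in $\R$. Then $g$ is extremal with label $(l-q,d)$.
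\end{lemma}

\pf Replacing $P$ by a factor, we may assume $l=n$ and $|d_\nu|=n-1$. We have $\|g\|=1$, and $g$ vanishes on $d$ with multiplicities. It suffices to prove $g\in E[1+p,n-q]$.

Say that a sequence $u_\nu\to u\ne0$ \emph{has $q$ zeros at $+\infty$} if, for each $T$, the function $u_\nu$ has at least $q$ zeros in $(T,\infty)$ for large $\nu$. We use the following rule and its mirror image at $-\infty$.

\smallskip
(R) \emph{If $u_\nu\to u$ has $q$ zeros at $+\infty$ and $|e^{-\lambda t}u(t)|\to\infty$ as $t\to+\infty$, then $(D-\lambda)u_\nu$ has $q$ zeros at $+\infty$.}

\smallskip
To see this, let $q\ge1$, $f=e^{-\lambda t}u$ and $f_\nu=e^{-\lambda t}u_\nu$. For large $T$ we have $f(T)f'(T)>0$, and so $f_\nu(T)f_\nu'(T)>0$ for large $\nu$. Hence $f_\nu'$ vanishes between $T$ and the next zero of $f_\nu$. Rolle's theorem gives $q-1$ further zeros.

Let $j=l(g)$, and apply $D-\lambda_1,\dots,D-\lambda_{j-1}$ in turn to $g_\nu$. Before the $i$th step the limit lies in $E[i,j]\setminus E[i,j-1]$, so (R) applies by \eqref{growth}. The final sequence lies in $E[j,n]$, has a nonzero limit, and has $q$ zeros at $+\infty$. Therefore $q\le n-j$, that is, $g\in E[1,n-q]$. Symmetrically, $g\in E[1+p,n]$.

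If $\lambda_{1+p}<\lambda_{n-q}$, then $\prod_{i\le p}(s-\lambda_i)$ and $\prod_{i>n-q}(s-\lambda_i)$ are coprime. The two spaces then intersect in $E[1+p,n-q]$, as required.

If $\lambda_{1+p}=\lambda_{n-q}=\lambda$, then $e^{-\lambda t}g$ is a polynomial, say of degree $m$. Apply $D-\lambda$ to $g_\nu$ exactly $m$ times, using (R) at both ends. For large $\nu$ this gives a nonzero solution of a real-rooted equation of order $n-m$ with $p+q$ zeros. Thus $m\le n-1-p-q$, and again $g\in E[1+p,n-q]$. \endpf

A \emph{chain} is a sequence of extremals $g_1,\dots,g_r$ that admit labels $(l_j,d_j)$ with
\[
l_1\ge\dots\ge l_r,\qquad d_1\subset\dots\subset d_r,
\]
and that satisfy $g_ig_j\ge0$ on $\R$ for all $i,j$. It is \emph{reduced} if consecutive members are distinct.

\begin{lemma}\label{chain}
Every nonzero $w\in E_P$ has a unique expression $w=\sum_{j=1}^rc_jg_j$ with a reduced chain and $c_j>0$. Moreover $r\le n$ and $\|w\|=\sum c_j$.
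\end{lemma}

\pf Let $g_w$ be the extremal with label $(l(w),d(w))$ and the same sign as $w$. The quotient $w/g_w$ extends to a positive analytic function on $\R$. Put $c_w=\inf w/g_w$.

\emph{Existence.} Write $l=l(w)$, $d=d(w)$ and $g=g_w$. By \eqref{growth} on $E[1,l]$, the quotient $w/g$ has a limit in $(0,\infty]$ at $+\infty$. Let $k$ be the greatest index with $w\in E[k,l]$. Lemma \ref{disc} gives $k\le l-|d|$. If equality holds, then $w=c_wg$ and we are done.

Otherwise $g\in E[k+1,l]$, so $w/g\to\infty$ at $-\infty$. Hence $c_w>0$. The function $w_1=w-c_wg$ is nonzero and satisfies $w_1g\ge0$, $d(w_1)\supset d$ and $l(w_1)\le l$. If the infimum is attained, then $d(w_1)\ne d$. If not, then $w_1/g\to0$ at $+\infty$, and $l(w_1)<l$.

In both cases the positive integer $l-|d|$ decreases. Iterating gives a chain of length at most $n$, and merging equal neighbours makes it reduced. The norm formula follows from $g_ig_j\ge0$.

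\emph{Uniqueness.} Given such an expression, it suffices by induction to show that $g_1=g_w$ and $c_1=c_w$. The function $w/g_1$ is analytic and at least $c_1$. Therefore $d(w)=d_1$ and $l(g_1)\le l(w)\le l_1$. Lemma \ref{relabel} gives $g_1=g_w$.

If $r=1$, then $c_1=c_w$. Let $r>1$. If $d_2\ne d_1$, the quotients $g_j/g_1$, $j\ge2$, have a common zero. If $d_2=d_1$, then $l_2<l(g_1)$, since otherwise Lemma \ref{relabel} would give $g_2=g_1$. In that case these quotients tend to $0$ at $+\infty$. Either way $c_w=c_1$. \endpf

\begin{proposition}\label{flex}
Let $P$ and $Q$ be real-rooted with the same pattern. Then there is a sign-preserving homeomorphism $h:E_P\to E_Q$ with $h(cw)=ch(w)$ for $c>0$.
\end{proposition}

\pf For an extremal $g$ of $P$, let $\tilde g$ be the extremal of $Q$ with the same label and the same sign. Two labels $(l,d)$ and $(l',d')$ have the same extremals if and only if $d=d'$ and $E[l-|d|,l]=E[l'-|d|,l']$. This condition depends only on the pattern. So $g\mapsto\tilde g$ is a well-defined bijection, and it preserves chains in both directions.

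By Lemma \ref{chain}, the formula
\begin{equation}\label{hdef}
h\Big(\sum c_jg_j\Big)=\sum c_j\tilde g_j,\qquad h(0)=0,
\end{equation}
defines a positively homogeneous, norm-preserving bijection. It is sign-preserving, since the two sums have the signs of $g_1$ and $\tilde g_1$. Deleting zero terms and merging equal neighbours shows that \eqref{hdef} holds for every chain and all $c_j\ge0$.

Continuity at $0$ is clear. Let $w_\nu\to w\neq0$, and write $w_\nu=\sum c_{j\nu}g_{j\nu}$ as in Lemma \ref{chain}. Each subsequence has a further subsequence along which the length $r$, the indices $l_j$ and the sizes $|d_{j\nu}|$ are constant. We may also arrange that $c_{j\nu}$, $g_{j\nu}$ and $\tilde g_{j\nu}$ converge, and that the points of each $d_{j\nu}$ converge in $[-\infty,\infty]$.

Let $q_j$ points of $d_{j\nu}$ tend to $+\infty$, and let $d_j$ be the multiset of finite limits. By Lemma \ref{limit}, the limits of $g_{j\nu}$ and $\tilde g_{j\nu}$ are extremals with the same label $(l_j-q_j,d_j)$. Their product is nonnegative, so they correspond under $g\mapsto\tilde g$. Since $q_1\le\dots\le q_r$ and $d_1\subset\dots\subset d_r$, the limits form chains. Now \eqref{hdef} gives $h(w_\nu)\to h(w)$ along the subsequence.

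Hence $h$ is continuous. By symmetry, so is $h^{-1}$. \endpf

\subsection{Equally spaced spectra}

For $\kappa>0$ put $\chi(\zeta)=\zeta|\zeta|^{\kappa-1}$, with $\chi(0)=0$. This is a multiplicative homeomorphism of $\mathbb C$. It commutes with complex conjugation, and it is odd and increasing on $\R$.

\begin{proposition}\label{dil}
In case (c) of Theorem \ref{main} there is a sign equivalence $H_\kappa:E_P\to E_Q$ with $H_\kappa(cw)=\chi(c)H_\kappa(w)$ for $c\in\R$.
\end{proposition}

\pf For $n=1$ take $ce^{\lambda_1t}\mapsto\chi(c)e^{\kappa\lambda_1t}$. Let $m=n-1\ge1$, $\alpha=\lambda_1/m$ and $\beta=\lambda_n/m$. Since the roots are equally spaced, each $w\in E_P$ equals $f(e^{\alpha t},e^{\beta t})$ for a unique real binary form $f$ of degree $m$. Factor $f$ over $\mathbb C$ and define
\[
f=\prod_{j=1}^m(u_jX+v_jY),\qquad f_\kappa=\prod_{j=1}^m\big(\chi(u_j)X+\chi(v_j)Y\big),
\]
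\[
H_\kappa(w)(t)=f_\kappa(e^{\kappa\alpha t},e^{\kappa\beta t}).
\]
Two factorizations of a nonzero form differ by a permutation and by scalars with product $1$. So $f_\kappa$ is well defined, it is real, and $(cf)_\kappa=\chi(c)f_\kappa$.

A convergent sequence of forms has bounded factorizations: choose the factors of each form to have equal norms. Passing to convergent subsequences of factors proves continuity. The same construction with $1/\kappa$ gives the inverse.

The operator $S_t$ replaces $(u_j,v_j)$ by $(e^{\alpha t}u_j,e^{\beta t}v_j)$, so $H_\kappa$ commutes with $S_t$. It remains to compare the signs of $f(1,1)$ and $f_\kappa(1,1)$. Write $f$ as a real constant times real linear factors and factors $(X+vY)(X+\bar vY)$ with $v\notin\R$. The quadratic factors are positive at $(1,1)$, both before and after applying $\chi$. For real $u,v$ we have $\sgn(u+v)=\sgn(\chi(u)+\chi(v))$. Hence the signs agree. \endpf

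\subsection{Completeness of the list}

\begin{lemma}\label{flag}
Let $P$ and $Q$ be real-rooted of degree $n$. A sign map $F:E_P\to E_Q$ sends each $E_P[k,l]$ into $E_Q[k,l]$. If there are sign maps in both directions, then $P$ and $Q$ have the same pattern.
\end{lemma}

\pf Let $\mu_1\le\dots\le\mu_n$ be the roots of $Q$. We use descending induction on $l-k$, starting from $[1,n]$. Assume the inclusion for $[k,l]$. Take $w\in E_P[k,l-1]$ and $u\in E_P[k,l]\setminus E_P[k,l-1]$. The function
\[
w_T=w-\frac{w(T)}{u(T)}u
\]
vanishes at $T$ and tends to $w$ as $T\to+\infty$. So $F(w_T)\in E_Q[k,l]$ vanishes at $T$ and tends to $F(w)$. By \eqref{growth}, suitably normalized evaluations at $T$ converge to a functional on $E_Q[k,l]$ with kernel $E_Q[k,l-1]$. Thus $F(w)\in E_Q[k,l-1]$. The case $[k+1,l]$ is symmetric.

If $\lambda_k=\lambda_{k+1}$, then $F(e^{\lambda_kt})$ is a nonzero element of $E_Q[k,k]\cap E_Q[k+1,k+1]$, so $\mu_k=\mu_{k+1}$. A sign map in the other direction gives the converse. \endpf

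\begin{proposition}\label{nec}
Suppose that $P$ and $Q$ have the same inertia, and that there are sign maps $F:E_P\to E_Q$ and $E_Q\to E_P$. Then $P=Q$ or one of (a), (b), (c) holds.
\end{proposition}

\pf \emph{Step 1. Non-real spectra.} We have $\mathcal Z_P=\mathcal Z_Q$. If either polynomial has a non-real root, Proposition \ref{zeros} gives $Q(s)=P(s-c)$. If $P$ is stable or antistable, this is (a). If $P$ has a root on the imaginary axis, equality of inertia forces $c=0$.

Suppose that $P$ has roots on both sides of the axis. The solutions with $n-1$ simple zeros in a fixed short interval form a nonempty open set. Choose such a solution $w$ with nonzero stable and unstable components. By Lemma \ref{disc}, $F(\varepsilon w)$ is a positive multiple of $z=e^{ct}w$. Also $\Phi_z(t)=\Phi_w(t)+ct+O(1)$.

Since $\Phi_w\to\infty$ at both ends, there are $s_\nu\to-\infty$ and $t_\nu\to+\infty$ with $\Phi_w(s_\nu)=\Phi_w(t_\nu)$. Lemma \ref{level} shows that $c(t_\nu-s_\nu)$ is bounded. Hence $c=0$.

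\smallskip
From now on $P$ and $Q$ are real-rooted, with ordered roots $\lambda_i$ and $\mu_i$. They have the same pattern by Lemma \ref{flag}, and $\sgn\lambda_i=\sgn\mu_i$. If $P$ is stable or antistable, we obtain (b). So assume $\lambda_1\le0\le\lambda_n$ and $P\ne Q$. In particular $n\ge2$.

\smallskip
\emph{Step 2. The roots are simple and proportional.} Put $\kappa_i=\mu_i/\lambda_i>0$ when $\lambda_i\ne0$. Fix $k<l$ with $\lambda_k<0\le\lambda_l$. Choose a nonzero $w\in E_P[k,l]$ with $l-k$ distinct zeros, and put $z=F(w)$. By Lemmas \ref{flag} and \ref{disc}, $F(\varepsilon w)=\rho(\varepsilon)z$ with $\rho>0$.

Both functionals in \eqref{growth} are nonzero on $w$. So, as $t\to+\infty$,
\[
\Phi_w(-t)=-\lambda_kt+a\log t+O(1),\qquad
\Phi_w(t)=\lambda_lt+b\log t+O(1).
\]
The same formulas hold for $z$, with $\mu_k,\mu_l$ and the same $a,b$. Apply Lemma \ref{level} at times where $\Phi_w=L$. As $L\to\infty$, we obtain
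\begin{align}
\Psi(L)&=\kappa_kL+(1-\kappa_k)a\log L+O(1),\label{e1}\\
\Psi(L)&=\kappa_lL+(1-\kappa_l)b\log L+O(1)&&\text{if }\lambda_l>0,\label{e2}\\
\Psi(L)&=L+O(1)&&\text{if }\lambda_l=0,\ b\ge1.\label{e3}
\end{align}

If $0$ is a multiple root, take $l$ to be its last index. Then \eqref{e1} and \eqref{e3} give $\mu_k=\lambda_k$ for all negative roots. Time reversal gives the same for all positive roots, contradicting $P\ne Q$. So $0$ is at most a simple root.

Suppose that there are roots of both signs. By \eqref{e1} and \eqref{e2}, all $\kappa_i$ equal one number $\kappa$, and $\kappa\ne1$. Hence $a=b$ whenever $\lambda_k<0<\lambda_l$. If $l$ is the first index of a positive root, then $b=0$, so all negative roots are simple. Symmetrically, all positive roots are simple.

In the remaining case we may assume, after time reversal, that $\lambda_{n-1}<\lambda_n=0$. Take $l=n$ and normalize $w(+\infty)=1$. Letting $t\to+\infty$ in $F(\varepsilon S_tw)=\rho(\varepsilon)S_tz$ gives
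\begin{equation}\label{const}
F(\varepsilon\mathbf 1)=\rho(\varepsilon)z(+\infty)\mathbf 1,
\end{equation}
where $\mathbf1$ is the constant function. So $\Psi$ is independent of $k$ up to an additive constant. By \eqref{e1}, all $\kappa_k$ equal one number $\kappa\ne1$, and $a$ is independent of $k$. For $k=n-1$ we have $a=0$.

Thus in all cases the roots are simple and $\mu_i=\kappa\lambda_i$ with $\kappa\ne1$.

\smallskip
\emph{Step 3. The roots are equally spaced.} We may assume $\lambda_1<0\le\lambda_n$. Let $\mathbf t\in\R^{n-1}$ have distinct entries. Let $w\in E_P$ vanish at these entries and have coefficient $1$ at $e^{\lambda_nt}$. By Cramer's rule, its coefficient at $e^{\lambda_1t}$ is $(-1)^{n-1}\phi(\mathbf t)$, where
\[
\phi(\mathbf t)=\frac{\det(e^{\lambda_{i+1}t_j})_{i,j=1}^{n-1}}{\det(e^{\lambda_it_j})_{i,j=1}^{n-1}} .
\]
Since $w$ changes sign $n-1$ times, $\phi>0$. By Lemma \ref{disc}, $\phi$ extends to a positive symmetric analytic function on $\R^{n-1}$.

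Let $z\in E_Q$ have the same zeros and coefficient $1$ at $e^{\mu_nt}$. Its coefficient at $e^{\mu_1t}$ is $(-1)^{n-1}\phi(\kappa\mathbf t)$. We have $F(\varepsilon w)=\rho_{\mathbf t}(\varepsilon)z$.

Define $s$ by $\varepsilon\phi(\mathbf t)e^{\lambda_1s}=1$. As $\varepsilon\to0$, we have $s\to-\infty$ and $S_s(\varepsilon w)\to(-1)^{n-1}e^{\lambda_1t}$. By Lemma \ref{flag}, $F$ maps this limit to $(-1)^{n-1}Ke^{\mu_1t}$, where $K>0$ does not depend on $\mathbf t$. Comparing the coefficients of $e^{\mu_1t}$ gives
\begin{equation}\label{exact}
\lim_{\varepsilon\to0}\frac{\rho_{\mathbf t}(\varepsilon)}{\varepsilon^\kappa}
=K\,\frac{\phi(\mathbf t)^\kappa}{\phi(\kappa\mathbf t)} .
\end{equation}
The left side does not depend on $\mathbf t$. If $\lambda_n=0$, this follows from \eqref{const}. If $\lambda_n>0$, the same argument with $\varepsilon e^{\lambda_ns}=1$ identifies the limit with the coefficient of $e^{\mu_nt}$ in $F(e^{\lambda_nt})$.

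By \eqref{exact}, $\log\phi(\kappa\mathbf t)-\kappa\log\phi(\mathbf t)$ is constant. Since $\kappa^j\ne\kappa$ for $j\ge2$, the Taylor series of $\log\phi$ at $0$ has no terms of degree at least two. By symmetry, $\phi(\mathbf t)=\phi(0)e^{\delta(t_1+\dots+t_{n-1})}$ for some $\delta$. Therefore
\[
\det(e^{\lambda_{i+1}t_j})=\phi(0)\det(e^{(\lambda_i+\delta)t_j}).
\]
Linear independence of exponentials gives $\lambda_{i+1}=\lambda_i+\delta$ for all $i$. This is (c). \endpf

\noindent\emph{Proof of Theorem \ref{main}.} \emph{Sufficiency.} For (a), apply Lemma \ref{sink} with $h(w)=e^{ct}w$. For (b), apply it with the map of Proposition \ref{flex}. Case (c) is Proposition \ref{dil}.

\emph{Necessity.} A sign equivalence and its inverse are sign maps, and conjugate flows have the same inertia. So Proposition \ref{nec} applies. \endpf

\subsection{Systems with unobservable states}

\noindent\emph{Proof of Corollary \ref{cor}.} We first prove the splitting of \cite[Corollary 1.2]{LZ} in the form we need. Let $(A,C)$ be either system, $N$ its unobservable subspace, and $P$ the characteristic polynomial of its observable quotient. The map $\pi:x\mapsto(t\mapsto Ce^{tA}x)$ is onto $E_P$ with kernel $N$. It maps the stable, central and unstable subspaces onto those of $E_P$, and it is injective on the central one.

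On the stable part of $E_P$, choose a linear right inverse $J$ of $\pi$ with values in the stable subspace of $A$. Put $\sigma(S_tu)=e^{tA}Ju$ for $V(u)=1$, with $V$ as in Lemma \ref{sink}, and put $\sigma(0)=0$. Treat the unstable part in reversed time, and invert $\pi$ on the central part. Adding the three maps gives a continuous right inverse $\sigma$ of $\pi$ that commutes with the flows.

Thus $(w,\xi)\mapsto\sigma(w)+\xi$ is an output-preserving conjugacy from $E_P\times N$ to $\R^n$. Sufficiency follows by taking products of conjugacies.

Conversely, a sign equivalence $H$ maps $N_1$ onto $N_2$, since these are the states with identically zero output. So the inertias agree on the $N_i$ and on $\R^n$, and hence on the quotients. The maps $\pi_2H\sigma_1$ and $\pi_1H^{-1}\sigma_2$ are sign maps. By Proposition \ref{nec} and Theorem \ref{main}, the quotients are sign equivalent. \endpf

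\section{Two thresholds and examples of canonical forms}

\subsection{Two thresholds}

\noindent\emph{Proof of Theorem \ref{two}.} 1) Let $H:E_P\to E_Q$ be a $\Theta$-equivalence, and let $\theta_1\ne\theta_2$ lie in $\Theta$. Choose an interval $I\ni0$ on which $P$ and $Q$ are disconjugate.

\smallskip
\emph{Step 1.} Fix distinct $t_1,\dots,t_{n-1}\in I$. Let $u\in E_P$ and $v\in E_Q$ be nonzero solutions vanishing at these points. These zeros are simple. The solutions equal to $\theta_1$ at all $t_j$ form affine lines $w_*+\R u$ and $z_*+\R v$, and $H$ maps the first onto the second. Write $H(w_*+Mu)=z_*+M'v$. Then $|M'|\to\infty$ as $M\to\infty$.

For large $M$, the function $w_*+Mu$ equals $\theta_2$ at a point $t_j+\delta_j$ with $\delta_j\to0$. Its image equals $\theta_2$ at the same point. The mean value theorem gives
\[
\theta_2-\theta_1=\delta_jM\big(u'(t_j)+o(1)\big)=\delta_jM'\big(v'(t_j)+o(1)\big).
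\]
Hence $v'(t_j)/u'(t_j)=\lim M/M'$ is independent of $j$.

\smallskip
\emph{Step 2.} Let $y_P\in E_P$ satisfy $y_P^{(i)}(0)=0$ for $i<n-1$ and $y_P^{(n-1)}(0)=1$. Its derivatives of orders $0,\dots,n-1$ form a basis of $E_P$. Define $y_Q$ likewise. By Lemma \ref{disc},
\[
R(t_1,\dots,t_n)=\frac{\det\big(y_Q^{(i-1)}(t_j)\big)}{\det\big(y_P^{(i-1)}(t_j)\big)}
\]
extends to a symmetric analytic function without zeros on $I^n$. Step 1 says that $R(t_1,\dots,t_{n-1},t_j)$ is independent of $j\le n-1$. By continuity this remains true when some points coincide.

Let $r_k(t)$ be the value of $R$ with $k$ arguments equal to $t$ and the others equal to $0$. It follows that $r_1=\dots=r_{n-1}$. Call this function $r$.

Put $W_k^P=\det(y_P^{(i+j)})_{i,j=0}^{k-1}$ and $W_0^P=1$. For $t\in I\setminus\{0\}$, the confluent determinants defining $r_k(t)$ are block triangular. The block belonging to the point $0$ has determinant $\pm1$, with a sign independent of the polynomial. Hence $W_k^P(t)\ne0$ and $r_k=W_k^Q/W_k^P$. Since $n\ge4$,
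\[
W_k^Q=rW_k^P,\qquad k=1,2,3.
\]
The Desnanot--Jacobi determinant identity gives
\[
(\log|W_k|)''=\frac{W_{k-1}W_{k+1}}{W_k^2}
\]
for both polynomials. With $k=2$ it yields $(\log|r|)''=0$. With $k=1$ it then yields $W_2^Q/(W_1^Q)^2=W_2^P/(W_1^P)^2$, so $r=1$. Therefore $y_P=y_Q$, and $P=Q$.

\medskip
2) Fix $\kappa>0$ with $\kappa\ne1$, and put $Q(s)=\kappa^nP(s/\kappa)$ for the polynomials $P$ below. For $\Theta=\{\theta\}$, take $P=s(s-1)\cdots(s-n+1)$. Constants are solutions, so $w\mapsto\theta+H_\kappa(w-\theta)$ is a $\Theta$-equivalence.

For $\Theta=\{\theta_1,\theta_2\}$, take $P=s(s-1)$ if $n=2$ and $P=s(s^2-1)$ if $n=3$. By its construction, $H_\kappa$ acts by $\chi$ on the coefficients of the first and last exponentials. Hence
\[
H_\kappa(w-\theta_1)-H_\kappa(w-\theta_2)=(\theta_2-\theta_1)\,m(w)\,\mathbf1
\]
for a continuous, translation-invariant real function $m$ on $E_P$. It never vanishes, since $H_\kappa$ is injective. Also $m(0)>0$, since $H_\kappa$ acts by $\chi$ on constants. So $m>0$ everywhere, and
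\[
H(w)-\theta_i=\frac{H_\kappa(w-\theta_i)}{m(w)}
\]
defines the same map $H$ for $i=1$ and $i=2$.

This map is continuous, commutes with $S_t$, and preserves the signs of $w-\theta_1$ and $w-\theta_2$. Finally, $H_\kappa^{-1}(H(w)-\theta_i)=m(w)^{-1/\kappa}(w-\theta_i)$. So the same construction applied to $H_\kappa^{-1}$ gives a continuous left inverse of $H$, which by symmetry is also a right inverse. \endpf

\subsection{Canonical forms in dimension three}

Theorem \ref{main} gives the following list.

\begin{example}
A completely observable system on $\R^3$ with a scalar output is sign equivalent to exactly one system
\[
\left(\begin{bmatrix}0&1&0\\0&0&1\\-p_0&-p_1&-p_2\end{bmatrix},\
\begin{bmatrix}1&0&0\end{bmatrix}\right)
\]
for which $P(s)=s^3+p_2s^2+p_1s+p_0$ is one of the following:
\begin{enumerate}
\item $(s+1)(s+2)(s+3)$, $(s+1)^2(s+2)$, $(s+1)(s+2)^2$ or $(s+1)^3$;
\item $(s-\lambda)\big((s-\sigma)^2+\omega^2\big)$, with $\omega>0$ and $\max(\lambda,\sigma)=-1$;
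\item a polynomial obtained from item 1 or 2 by negating all roots;
\item $(s-\lambda)\big((s-\lambda)^2-1\big)$, with $-1\le\lambda\le1$;
\item a polynomial that is neither stable nor antistable, and whose roots are not three distinct equally spaced real numbers.
\end{enumerate}
In item 5, and only there, the sign equivalence class is a single linear equivalence class.
\end{example}

\end{document}
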